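# The Exact Limits of Feature-Wise Transfer in Multi-Task Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-task gradient descent (MGD) trains related tasks by mixing their parameters between gradient steps. In its feature-wise form, every feature or layer chooses its own source tasks. This paper determines exactly when that freedom is safe. Consider $T$ tasks with $\mu$-strongly convex, $L$-smooth costs, $K$ feature groups and transfer strength $\sigma$, and let $m=\min\{K,T\}\ge2$. For step sizes up to $1/(\sigma+L)$, MGD is stable under all asymmetric and time-varying transfers if and only if $\frac{L(\sigma+\mu)}{\mu(\sigma+L)}<\frac{\sqrt m+1}{\sqrt m-1}$. Above this threshold, MGD can diverge even when all tasks have the same minimizer, and any algorithm needs exponentially many queries to find its equilibrium in the worst case. Doubly stochastic transfer restores convergence, but negative transfer can then grow as a power of $T$, whose exponent we determine. For each fixed transfer, one convex program gives the exact worst-case rate and separates the tractable case from the intractable one.

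## I. Introduction

In multi-task learning, $T$ related tasks each seek a parameter $w_i\in\mathbb R^d$ with small cost $f_i(w_i)$. In multi-label learning, for example, there is one task for each label. The tasks can be trained separately, but then none of them benefits from the others.

The MGD method of Bai, Ong, He and Gupta [1] lets each task take a gradient step on its own cost and also move towards a weighted average of the parameters of other tasks. The weights may be asymmetric and may change during training. Asymmetry is meant to limit negative transfer, as in [2]. Because two tasks may agree on some features and differ on others, [1] also gives each feature its own weights. Related mechanisms are used in layer-wise personalized federated learning [3], in decentralized learning with model fragments [4], and in coordinate-wise robust aggregation [5].

Feature-wise transfer is harder to analyze than scalar transfer. It minimizes no joint objective in general, and a vector assembled from the features of several tasks can lie far outside the convex hull of their parameters. The convergence condition stated for it in [1, Corollary 1] is in fact not sufficient, as Section IV shows.

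In this paper, we show that stability, negative transfer and computational complexity are governed by one condition. With $K$ feature groups, transfer strength $\sigma$ and $m=\min\{K,T\}$, it reads

$$\kappa_\sigma:=\frac{L(\sigma+\mu)}{\mu(\sigma+L)}<\frac{\sqrt m+1}{\sqrt m-1}.\tag{1}$$

- **Stability.** Condition (1) is necessary and sufficient for stability under arbitrary time-varying transfer (Theorem 1). Adversarial weights and nonquadratic costs have the same threshold as fixed weights and quadratic costs.
- **Negative transfer.** With fixed doubly stochastic weights, MGD always converges. Below the threshold, the displacement of each task is bounded independently of $T$. Above it, the worst case is $T^{1/p^*+o(1)}$ for an exponent that we identify (Theorem 2).
- **Complexity.** Every fixed transfer has a computable margin $\nu$, and its worst-case rate at step size $\alpha$ is exactly $1-\alpha\nu$ (Theorem 3). Whenever $\nu<0$, finding an equilibrium takes exponentially many queries (Theorem 4).

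Section II reviews earlier work. Section III formulates the problem and proves the four theorems. Section IV works out examples, and Section V concludes.

## II. Related Work

Earlier analyses can be grouped by the transfer they allow. With one weight for each pair of tasks, mixing does not increase the block maximum norm [6], so a small step size ensures stability for every $\sigma$ [1]. With feature-wise weights, the argument of [1], once corrected, gives the sufficient condition $\sigma<\mu/(T-1)$. Biswas et al. [4] prove convergence when the fragments use independent, identically distributed random gossip matrices. Kuwaranancharoen and Sundaram [5] allow adversarial aggregation before the gradient step. If aggregation can expand distances by $\sqrt\gamma$, they require $\gamma(1-\mu/L)<1$. Boudou et al. [7] show that non-affine gradient aggregation destroys non-expansiveness. These results do not give the exact stability region of feature-wise transfer.

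Our proofs borrow from several sources. Lemma 2 sums convexity inequalities in the manner of Zames–Falb multipliers [8], which Lessard, Recht and Packard [9] brought to optimization. Theorem 3 adapts two known facts about positive systems: they have diagonal Lyapunov functions [10], and their structured singular value equals its convex upper bound, as proved by Colombino and Smith [11]. We give a direct proof, in which the extremal perturbations are Hessians. The upper bound in Theorem 2 parallels Meyers' $L^p$ estimate [12], and the lower bound is in the spirit of catalytic majorization [13]. Theorem 4 ends with the hidden-bump argument of Nemirovski and Yudin [14].

To our knowledge, the threshold (1), the trajectory inequality behind it, the exponent of negative transfer and the computational dichotomy are new.

## III. The Limits of Feature-Wise MGD

We first formulate the problem and study how a single task responds to the parameters it receives. We then analyze convergence, negative transfer and complexity.

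The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, $e_i$ is a coordinate vector, and $\operatorname{sr}(\cdot)$ is the spectral radius. Inequalities between vectors are entrywise. A bold letter such as $\mathbf w$ stacks the vectors $w_i$ of all tasks, and $\nabla f(\mathbf w)$ stacks the gradients $\nabla f_i(w_i)$. A *reflection* is any symmetric orthogonal matrix. Any two vectors of equal length are exchanged by a reflection.

### A. Problem Formulation

Fix $0<\mu<L$ and $\sigma>0$. The costs belong to the class $\mathcal F$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Put $c=(L+\mu)/2$ and $r=(L-\mu)/2$. A standard inequality [15, Theorem 2.1.12] can be written as

$$\|\nabla f_i(x)-\nabla f_i(y)-c(x-y)\|\le r\|x-y\|.\tag{2}$$

The features are partitioned into $K$ nonempty groups, and $w_{ik}$ is the part of $w_i$ in group $k$. A *transfer* $\mathcal P$ consists of row-stochastic $T\times T$ matrices $M_1,\dots,M_K$ and acts by

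$$(\mathcal P\mathbf w)_{ik}=\sum_{j=1}^T(M_k)_{ij}w_{jk}.\tag{3}$$

The MGD iteration is

$$\mathbf w^{t+1}=(1-\alpha\sigma)\mathbf w^t+\alpha\sigma\mathcal P^t\mathbf w^t-\alpha\nabla f(\mathbf w^t).\tag{4}$$

The scalar and feature-wise methods of [1] are the cases $K=1$ and $K=d$. We assume $m=\min\{K,T\}\ge2$.

For a fixed transfer, an *equilibrium* is a zero of

$$\Phi(\mathbf w)=\nabla f(\mathbf w)+\sigma(I-\mathcal P)\mathbf w.\tag{5}$$

Equivalently, $w_i=S_{f_i}((\mathcal P\mathbf w)_i)$ for all $i$, where

$$S_f(z)=\arg\min_w\Big\{f(w)+\frac\sigma2\|w-z\|^2\Big\}.$$

For costs $f_i(w)=\frac12w^\top H_iw$, we have $\Phi(\mathbf w)=J\mathbf w$ with $J=\operatorname{diag}\{H_i\}+\sigma(I-\mathcal P)$.

Define

$$\theta_\pm=\frac12\Big(\frac{\sigma}{\sigma+\mu}\pm\frac{\sigma}{\sigma+L}\Big),\qquad\Gamma_m=\theta_++\sqrt m\,\theta_-.\tag{6}$$

Since $2(1-\Gamma_m)=(\sqrt m+1)\frac{\mu}{\sigma+\mu}-(\sqrt m-1)\frac{L}{\sigma+L}$, condition (1) is equivalent to $\Gamma_m<1$.

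Several of our constructions use one feature per group and only some of the tasks or groups. They extend to the full size by *padding*: every unused coordinate gets the cost $\mu w^2/2$ and starts at zero, and unused tasks and groups transfer only from themselves.

### B. The Response of a Single Task

The response to a constant input is easy to describe.

**Lemma 1.** *For $f\in\mathcal F$, we have $\|S_f(z)-S_f(0)-\theta_+z\|\le\theta_-\|z\|$. Conversely, for every $z$ and every unit vector $v$, some quadratic $f\in\mathcal F$ with minimizer $0$ satisfies*

$$S_f(z)=\theta_+z+\theta_-\|z\|v.\tag{7}$$

*Proof.* The map $S_f$ is the gradient of the convex conjugate of $f/\sigma+\frac12\|\cdot\|^2$. This conjugate is $\frac{\sigma}{\sigma+L}$-strongly convex and $\frac{\sigma}{\sigma+\mu}$-smooth, so (2), applied to it, gives the first claim.

For the second claim, choose a reflection $U$ with $Uz=\|z\|v$, and take the Hessian $H=cI-rU$. Its eigenvalues lie in $\{\mu,L\}$, and $S_f=\sigma(H+\sigma I)^{-1}=\theta_+I+\theta_-U$. ∎

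The next lemma is the main tool for time-varying transfer. It shows that a similar decomposition holds along a whole trajectory, for any input sequence. We use the convention $0^0=1$.

**Lemma 2.** *Let $0\le b<a<1$ and $h_j^\pm=(a^j\pm b^j)/2$. Let $\phi$ be $b$-strongly convex with $a$-Lipschitz gradient and $\nabla\phi(0)=0$. Suppose that $x^{-1}=0$ and $x^t=\nabla\phi(x^{t-1})+z^t$ for $t\ge0$. Then there are vectors $\zeta^t$ such that, for all $t\ge0$,*

$$x^t=\sum_{j=0}^th_j^+z^{t-j}+\sum_{j=0}^th_j^-\zeta^{t-j},\tag{8}$$

$$\sum_{j=0}^th_j^-\|\zeta^{t-j}\|^2\le\sum_{j=0}^th_j^-\|z^{t-j}\|^2.\tag{9}$$

*Proof.* Assume $\phi(0)=0$. Put $u(x)=\nabla\phi(x)-bx$ and $v(x)=ax-\nabla\phi(x)$, so that $u(x)+v(x)=(a-b)x$. A superscript $t$ on a function denotes evaluation at $x^t$. Define

$$A^t=u^t-au^{t-1},\qquad B^t=v^t-bv^{t-1},\qquad\zeta^t=\frac{A^t-B^t}{a-b}.$$

Direct substitution gives $A^t+B^t=(a-b)z^t$. Since $u^{-1}=v^{-1}=0$,

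$$(a-b)x^t=u^t+v^t=\sum_{j=0}^t\big(a^jA^{t-j}+b^jB^{t-j}\big),$$

which is (8). Moreover, $\|z^t\|^2-\|\zeta^t\|^2=4\langle A^t,B^t\rangle/(a-b)^2$. It remains to show that the weighted sum of these inner products is nonnegative.

The function $\psi=\phi-\frac b2\|\cdot\|^2$ is convex, and its gradient $u$ is $(a-b)$-Lipschitz. By [15, Theorem 2.1.5],

$$\psi(y)\ge\psi(x)+\langle u(x),y-x\rangle+\frac{\|u(y)-u(x)\|^2}{2(a-b)}.$$

Set $G=(a-b)\psi-\frac12\|u\|^2$ and $F=\langle u,v\rangle-G$. Multiply the last inequality by $a-b$, and substitute $(a-b)(y-x)=u(y)-u(x)+v(y)-v(x)$. The result is

$$\langle u(x),v(y)\rangle\le F(x)+G(y),\quad\text{with equality if }x=y.\tag{10}$$

As $F(0)=G(0)=0$, taking $x=0$ or $y=0$ shows that $G\ge0$ and $F\ge0$. Applying (10) to the four terms of $\langle A^t,B^t\rangle$ gives

$$\langle A^t,B^t\rangle\ge(1-b)(F^t-aF^{t-1})+(1-a)(G^t-bG^{t-1}).$$

The weights satisfy $h_0^-=0$ and, for $j\ge1$,

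$$h_j^--ah_{j-1}^-=\tfrac{a-b}2\,b^{j-1},\qquad h_j^--bh_{j-1}^-=\tfrac{a-b}2\,a^{j-1}.$$

Summing by parts, with $F^{-1}=G^{-1}=0$, we obtain

$$\sum_{j=0}^th_j^-\langle A^{t-j},B^{t-j}\rangle\ge\frac{a-b}2\sum_{j=1}^t\big[(1-b)b^{j-1}F^{t-j}+(1-a)a^{j-1}G^{t-j}\big]\ge0.$$

This proves (9). ∎

### C. Convergence Analysis

When the transfer changes and the minimizers differ, the iterates need not have a limit. As in [1], we therefore ask for convergence to a bounded neighborhood of a reference point. We use the norm

$$\|\mathbf w\|_\star=\Big(\sum_{k=1}^K\max_i\|w_{ik}\|^2\Big)^{1/2}.$$

It satisfies

$$\max_i\|w_i\|\le\|\mathbf w\|_\star\le\sqrt m\max_i\|w_i\|,\qquad\|\mathcal P\mathbf w\|_\star\le\|\mathbf w\|_\star.\tag{11}$$

Indeed, $\|\mathbf w\|_\star^2$ is at most both $K\max_i\|w_i\|^2$ and $\sum_i\|w_i\|^2$, and (3) takes convex combinations within each group.

**Theorem 1.** *Write $\Gamma=\Gamma_m$.*

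*(a) Suppose that (1) holds and $0<\alpha\le1/(\sigma+L)$. There is $\rho\in(0,1)$, depending only on $\alpha,\sigma,\mu,L,m$, such that for all costs in $\mathcal F$, all sequences of transfers and every reference point $\mathbf w^*$,*

$$\|\mathbf w^t-\mathbf w^*\|_\star\le\frac{\rho^{t+1}}{\alpha\sigma}\|\mathbf w^0-\mathbf w^*\|_\star+\frac{\Gamma}{1-\Gamma}\Delta,\tag{12}$$

*where $\Delta=\sup_t\|(\mathcal P^t-I)\mathbf w^*-\sigma^{-1}\nabla f(\mathbf w^*)\|_\star<\infty$.*

*(b) If (1) fails, there are a fixed transfer, quadratic costs in $\mathcal F$ and an initial point for which the iterates are unbounded for every $\alpha>0$. If $\Gamma>1$, the costs can be chosen with a common minimizer, and the divergence is geometric.*

*Proof.* (a) Put $\mathbf x^t=\mathbf w^t-\mathbf w^*$, $a=1-\alpha(\sigma+\mu)$ and $b=1-\alpha(\sigma+L)\ge0$. Each task satisfies the hypotheses of Lemma 2 with

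$$\nabla\phi_i(x)=(1-\alpha\sigma)x-\alpha\big(\nabla f_i(w_i^*+x)-\nabla f_i(w_i^*)\big).$$

The inputs are $\mathbf z^0=\mathbf x^0$ and

$$\mathbf z^{t+1}=\alpha\sigma\big[\mathcal P^t\mathbf x^t+(\mathcal P^t-I)\mathbf w^*-\sigma^{-1}\nabla f(\mathbf w^*)\big].$$

Let $E_t=\|\mathbf x^t\|_\star$ and $Z_t=\|\mathbf z^t\|_\star/(\alpha\sigma)$. By (11), $Z_{t+1}\le E_t+\Delta$.

Put $g_j^\pm=\alpha\sigma h_j^\pm$, so that $\sum_{j\ge0}g_j^\pm=\theta_\pm$. The first sum in (8) has the same coefficients for every task. Its $\star$-norm is therefore at most $\sum_jg_j^+Z_{t-j}\le(\theta_+\sum_jg_j^+Z_{t-j}^2)^{1/2}$.

For the second sum, the Cauchy–Schwarz inequality and (9) give, for each task,

$$\Big\|\sum_jh_j^-\zeta_i^{t-j}\Big\|^2\le\Big(\sum_jh_j^-\Big)\sum_jh_j^-\|z_i^{t-j}\|^2\le\theta_-\sum_jg_j^-Z_{t-j}^2.$$

Only this second sum loses the factor $\sqrt m$ in (11). Let $g_j=g_j^++\sqrt m\,g_j^-$, so that $\sum_{j\ge0}g_j=\Gamma$. Adding the two bounds and using Cauchy–Schwarz again gives

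$$E_t\le\Big(\Gamma\sum_{j=0}^tg_jZ_{t-j}^2\Big)^{1/2}.\tag{13}$$

The $g_j$ decay geometrically and $\Gamma<1$. Hence some $\rho<1$ satisfies $\Gamma\sum_{j\ge0}g_j\rho^{-2j}\le\rho^2$.

Put $D=\Delta/(1-\Gamma)$, and suppose that $Z_s\le Z_0\rho^s+D$ for $s\le t$. This is true for $t=0$. Minkowski's inequality in (13) gives $E_t\le Z_0\rho^{t+1}+\Gamma D$. Since $\Gamma D+\Delta=D$, it follows that $Z_{t+1}\le Z_0\rho^{t+1}+D$. Induction proves (12).

(b) By padding, assume $T=K=d=m$. Replace $\mu,L$ by $\mu+\tau,L+\tau$ in (6). The resulting value of $\Gamma_m$ is continuous in $\tau$ and tends to zero, so it equals $1$ for some $\tau\ge0$. If $\Gamma>1$, then $\tau>0$. If $\Gamma=1$, take $\tau=0$.

Let $M_k=\mathbf 1e_k^\top$, so that every task receives feature $k$ from task $k$. Choose reflections with $U_i\mathbf 1=\sqrt m\,e_i$, and put

$$H_i=cI-rU_i,\qquad x_i=\sigma\big(H_i+(\sigma+\tau)I\big)^{-1}\mathbf 1.$$

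By the computation in Lemma 1 and the choice of $\tau$, the $i$-th entry of $x_i$ is $1$. Thus $(\mathcal P\mathbf x)_i=\mathbf 1$ for all $i$, and $J\mathbf x=-\tau\mathbf x$. Starting from $\mathbf x$, the iterates are $(1+\alpha\tau)^t\mathbf x$. This settles the case $\Gamma>1$.

If $\Gamma=1$, then $J$ is singular. Choose $\mathbf y\ne0$ with $\mathbf y^\top J=0$, and add linear terms to the costs so that $\Phi(\mathbf w)=J\mathbf w+\mathbf y$. Then $\langle\mathbf y,\mathbf w^t\rangle$ decreases by $\alpha\|\mathbf y\|^2$ at every step. ∎

Since (12) holds for every sequence of transfers, the weights may be learned from the iterates in any way. If the tasks share a minimizer, or if $\mathbf w^*$ is an equilibrium of a fixed transfer, then $\Delta=0$ at that point and MGD converges linearly.

Two limiting cases of (1) are useful. It holds for every $L$ exactly when $\sigma\le2\mu/(\sqrt m-1)$. It holds for every $\sigma$ exactly when $L/\mu\le(\sqrt m+1)/(\sqrt m-1)$.

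### D. Relation with Negative Transfer

In the divergent example, one task supplies a feature to all the others. A natural remedy is to require every $M_k$ to be doubly stochastic. Then $\mathcal P$ has Euclidean norm at most one. For a fixed transfer and $\alpha\le1/(\sigma+L)$, iteration (4) is a contraction with factor $1-\alpha\mu$, so it converges to a unique equilibrium $\mathbf w^o$.

We now ask how far this equilibrium can move a task from its own minimizer $w_i^*$. Fix $\mu,L,\sigma$ and the $K\ge2$ feature groups, and define

$$A(T)=\sup\max_i\|w_i^o-w_i^*\|.$$

The supremum is over doubly stochastic transfers among $T$ tasks and over costs in $\mathcal F$ whose minimizers lie in the unit ball. For $2\le p\le\infty$, put

$$\gamma(p)=\max\big\{\|\theta_+z+\theta_-\|z\|v\|_p:\ z,v\in\mathbb R^K,\ \|z\|_p=\|v\|=1\big\}.\tag{14}$$

The lower bound on $A(T)$ needs a fact about polynomials.

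**Lemma 3.** *Let $0<u_0<1$, and let finitely many real polynomials $\psi_g$ satisfy $\max_g\psi_g>0$ on $[0,u_0]$. Then there are a constant $C$ and integers $0\le n_{gj}\le Cu_0^{-j}$ such that every coefficient of the power series $\sum_g\psi_g(u)\sum_{j\ge0}n_{gj}u^j$ is positive.*

*Proof.* Apply Bernstein approximation, in the variable $u/(1+u)$, to a nonnegative continuous extension of $\max\{\psi_g,0\}$. This approximates $\max\{\psi_g,0\}$ uniformly on $[0,u_0]$ by $(1+u)^{-N}b_g(u)$, where the polynomial $b_g$ has nonnegative coefficients. Since $\sum_g\psi_g\max\{\psi_g,0\}>0$ on $[0,u_0]$, the polynomial $\Psi=\sum_gb_g\psi_g$ is positive there for large $N$.

Write $\Psi=\Psi_0\prod_l(1-u/u_l)$, where the $u_l>u_0$ are its positive roots, with multiplicity. Then $\Psi_0>0$ on $[0,\infty)$. Pólya's theorem [16] states that, for such a polynomial, $(1+u)^{N_0}\Psi_0$ has nonnegative coefficients for some $N_0$. Define

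$$\sum_j\tilde n_{gj}u^j=\frac{b_g(u)(1+u)^{N_0}}{(1-u)\prod_l(1-u/u_l)}.$$

These series have nonnegative coefficients and radius of convergence greater than $u_0$. Their combination with the $\psi_g$ is $(1+u)^{N_0}\Psi_0/(1-u)$, whose coefficients are all at least $\Psi_0(0)$.

Finally, take $n_{gj}=\lceil D\tilde n_{gj}\rceil$, where $D\Psi_0(0)$ exceeds the sum of the absolute values of all coefficients of the $\psi_g$. Rounding changes each coefficient of the combination by at most that sum, so all of them remain positive. ∎

**Theorem 2.** *If $\Gamma_K<1$, then $A(T)\le1+\sqrt K/(1-\Gamma_K)$ for all $T$. If $\Gamma_K>1$, there is a unique $p^*\in(2,\infty)$ with $\gamma(p^*)=1$, and*

$$\lim_{T\to\infty}\frac{\log A(T)}{\log T}=\frac1{p^*}.$$

*Proof.* The number $\gamma(p)$ is the largest $\ell_p$ operator norm of $\theta_+I+\theta_-U$ over reflections $U$. By the Riesz convexity theorem, $\log\gamma(p)$ is convex in $1/p$. It is also continuous, with $\gamma(2)=\sigma/(\sigma+\mu)<1$ and $\gamma(\infty)=\Gamma_K$. Thus, if $\Gamma_K>1$, there is a unique $p^*$, and $\gamma<1$ below it and $\gamma>1$ above it.

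*Upper bound.* Let $|\mathbf w|_p$ be the $\ell_p$ norm of the numbers $\|w_{ik}\|$. Double stochasticity gives $|\mathcal P\mathbf w|_p\le|\mathbf w|_p$. Comparing the objective that defines $S_{f_i}(0)$ with its value at $w_i^*$ gives $\|S_{f_i}(0)\|\le\|w_i^*\|\le1$.

Apply Lemma 1 to $w_i^o=S_{f_i}((\mathcal P\mathbf w^o)_i)$, use the triangle inequality within each group, and then use (14). This gives $|\mathbf w^o|_p\le T^{1/p}+\gamma(p)|\mathbf w^o|_p$. Hence

$$A(T)\le1+\frac{\sqrt K\,T^{1/p}}{1-\gamma(p)}\quad\text{whenever }\gamma(p)<1.\tag{15}$$

Taking $p=\infty$, or letting $p\uparrow p^*$, proves the two upper bounds.

*Lower bound, step 1: task types.* Assume $d=K$ by padding, and fix $p\in(p^*,\infty)$. Call a pair $(z,x)$ of entrywise positive vectors a *type* if $x=\theta_+z+\theta_-\|z\|v$ for a unit vector $v$. By Lemma 1, a quadratic task with minimizer $0$ can turn the input $z$ into the output $x$. Positive multiples of a type are types.

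For each $s\in[p,\infty]$ we have $\gamma(s)>1$, so some type has $\|x\|_s>\|z\|_s$. Here positivity is obtained by taking absolute values in (14) and perturbing $z$. By compactness of $[p,\infty]$, there are finitely many types $(z^g,x^g)$ and a number $q\in(0,1)$ with

$$\max_g\frac{\|x^g\|_s}{\|z^g\|_s}>q^{-2}\quad\text{for all }s\in[p,\infty].$$

Round each $x_k^g$ down to an integer power $q^{a_{gk}}$, and round each $z_k^g$ up to an integer power $q^{b_{gk}}$. Scale each type by a power of $q$ so that the smallest of its $2K$ exponents is zero. Put

$$\psi_g(u)=\sum_{k=1}^K\big(u^{a_{gk}}-u^{b_{gk}}\big).$$

For each $s\in[p,\infty]$, some rounded output still has a larger $\ell_s$ norm than its rounded input. For finite $s$ this says $\psi_g(q^s)>0$, and for $s=\infty$ it gives $\psi_g(0)>0$. Lemma 3, with $u_0=q^p$, now provides integers $n_{gj}\le Cq^{-pj}$.

*Step 2: matching inputs with outputs.* Fix a depth $h$. For each $g$ and $0\le j\le h$, create $n_{gj}$ tasks with planned input $q^jz^g$ and planned output $q^jx^g$. Their total number is $N=O(q^{-ph})$.

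Give the $k$-th input entry of such a task the level $j+b_{gk}$, and give its $k$-th output entry the level $j+a_{gk}$. Input entries of level $l$ are at most $q^l$, and output entries of level $l$ are at least $q^l$. For $l\le h$, the number of outputs minus the number of inputs of level $l$ is the $l$-th coefficient in Lemma 3, so it is positive. We can therefore match each input entry of level at most $h$ to a distinct output entry that is at least as large. The case $l=0$ also shows that some output entry is at least $1$.

At most $KN$ input entries remain, and each is at most $q^h$. Add $N$ source tasks with cost $\frac\mu2\|w-(1+\sigma/\mu)q^h\mathbf 1\|^2$. With planned input $0$, each has output $q^h\mathbf 1$. Match the remaining positive inputs to these outputs, and match the zero inputs to all outputs still unused. This is a bijection between input and output entries in which each input $\xi$ is matched to an output $\eta>0$ with $0\le\xi\le\eta$.

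*Step 3: the transfer.* Replace every task by $2K$ copies, one for each cyclic shift of the coordinates and each sign. In any fixed coordinate $k$, every original input entry and every original output entry now occurs once with each sign. For each matched pair $(\xi,\eta)$, let the two tasks that need $\pm\xi$ draw from the two tasks that produce $\pm\eta$, with weights

$$\frac12\begin{pmatrix}1+\xi/\eta&1-\xi/\eta\\1-\xi/\eta&1+\xi/\eta\end{pmatrix}.$$

These blocks form a doubly stochastic matrix $M_k$, and every task receives exactly its planned input. The planned outputs are therefore the equilibrium.

The system has $4KN=O(q^{-ph})$ tasks. Its minimizers have norm $O(q^h)$, and some equilibrium entry is at least $1$. Since the costs are quadratic, the minimizers and the equilibrium can be rescaled together. After padding, we get $A(T)\ge c_1q^{-h}-1$ whenever $T\ge c_2q^{-ph}$, with $c_1,c_2>0$ independent of $h$. Hence $\liminf_T\log A(T)/\log T\ge1/p$. Letting $p\downarrow p^*$ completes the proof. ∎

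Taking $z$ proportional to $\mathbf 1$ and $v=e_1$ in (14) gives $\gamma(p)\ge\theta_-K^{1/2-1/p}$. Therefore

$$\frac12-\frac{\log(1/\theta_-)}{\log K}\le\frac1{p^*}<\frac12.$$

For any fixed $L>\mu$ and $\sigma>0$, the worst-case displacement thus approaches the order $\sqrt T$ as the number of groups grows.

### E. The Exact Rate of a Fixed Transfer

A particular transfer may be stable even when (1) fails. For $\Lambda=\operatorname{diag}\{\lambda_i\}$ with $\lambda_1,\dots,\lambda_T>0$, define

$$N_k(\lambda)=\begin{pmatrix}\sigma M_k&r\Lambda^{-1}\\r\Lambda&\sigma M_k^\top\end{pmatrix},\qquad s^*=\inf_\lambda\max_k\operatorname{sr}(N_k(\lambda)).\tag{16}$$

We call $\nu=\sigma+c-s^*$ the *margin* of the transfer. By Kingman's theorem [17], the spectral radius of a matrix whose nonzero entries are log-convex functions is log-convex. Thus (16) is a convex program in $\log\lambda$.

**Theorem 3.** *Fix a transfer and $0<\alpha\le1/(\sigma+c)$.*

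*(a) For each $\nu'<\nu$, there is a weighted Euclidean norm in which the MGD map is $(1-\alpha\nu')$-Lipschitz for all costs in $\mathcal F$. The weights do not depend on the sizes of the groups.*

*(b) There are quadratic costs in $\mathcal F$ with common minimizer $0$ for which $\nu$ is an eigenvalue of $J$.*

*Hence the worst-case linear rate is exactly $1-\alpha\nu$.*

*Proof.* (a) Put $s=\sigma+c-\nu'$, and choose $\lambda$ with $\operatorname{sr}(N_k)<s$ for all $k$. The vector $(x^k;y^k)=(sI-N_k)^{-1}\mathbf 1$ is positive, and $N_k(x^k;y^k)\le s(x^k;y^k)$. Let $B_k=(1-\alpha\sigma-\alpha c)I+\alpha\sigma M_k$, which is entrywise nonnegative, and let $\rho=1-\alpha\nu'$. Then

$$B_kx^k+\alpha r\Lambda^{-1}y^k\le\rho x^k,\qquad B_k^\top y^k+\alpha r\Lambda x^k\le\rho y^k.\tag{17}$$

By (2), the difference $\mathbf z$ of two points is mapped to

$$z_{ik}^+=\sum_j(B_k)_{ij}z_{jk}+\alpha ru_{ik},\qquad\|u_i\|\le\|z_i\|.$$

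The Cauchy–Schwarz inequality and the first part of (17) give

$$\|z_{ik}^+\|^2\le\rho x_i^k\Big(\sum_j(B_k)_{ij}\frac{\|z_{jk}\|^2}{x_j^k}+\alpha r\lambda_i\frac{\|u_{ik}\|^2}{y_i^k}\Big).$$

Let $V(\mathbf z)=\sum_{i,k}(y_i^k/x_i^k)\|z_{ik}\|^2$. Multiply the last inequality by $y_i^k/x_i^k$ and sum. Using $\|u_i\|\le\|z_i\|$ and the second part of (17), we obtain

$$V(\mathbf z^+)\le\rho\sum_{j,k}\frac{(B_k^\top y^k+\alpha r\Lambda x^k)_j}{x_j^k}\|z_{jk}\|^2\le\rho^2V(\mathbf z).$$

(b) Assume $d=K$. First let the $M_k$ be entrywise positive, without requiring them to be stochastic. Each $N_k$ is then irreducible, so its Perron root is simple and smooth in $\lambda$. This root is unchanged when $\lambda$ is multiplied by a constant. A cycle of length four gives

$$\operatorname{sr}(N_k)^4\ge r^2\sigma^2(M_k)_{ji}^2\,\lambda_j/\lambda_i.$$

Hence the infimum in (16) is attained.

At a minimizer, let $(x^k;y^k)$ be the right Perron vector of $N_k$, normalized by $2\langle x^k,y^k\rangle=1$. The block structure shows that $(y^k;x^k)$ is a left Perron vector. Therefore

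$$\frac{\partial\operatorname{sr}(N_k)}{\partial\log\lambda_i}=r\big(\lambda_i(x_i^k)^2-(y_i^k)^2/\lambda_i\big).$$

By optimality, some convex combination of these gradients vanishes, with weights $\omega_k$ supported on the indices where $\operatorname{sr}(N_k)=s^*$. So, for each $i$, the vectors

$$x_i=(\sqrt{\omega_k}\,x_i^k)_k,\qquad u_i=(\sqrt{\omega_k}\,y_i^k/\lambda_i)_k$$

have equal length. Choose a reflection with $U_ix_i=u_i$. The first block row of the Perron equations reads $\sigma(\mathcal P\mathbf x)_i+rU_ix_i=s^*x_i$. With $H_i=cI-rU_i$, this is $J\mathbf x=\nu\mathbf x$, and $\mathbf x\ne0$.

In general, apply this to $M_k+\epsilon\mathbf 1\mathbf 1^\top$. The spectral radius is continuous and increasing in nonnegative entries, so the value of (16) decreases to $s^*$ as $\epsilon\downarrow0$. The reflections and the normalized eigenvectors lie in compact sets, and a limit along a subsequence proves the claim. ∎

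Theorems 1 and 3 together show that every transfer has a positive margin when $\Gamma_m<1$, and that some transfer has a negative margin when $\Gamma_m>1$.

### F. Complexity Analysis

When MGD diverges, one might hope to reach its equilibrium with another solver. We show that no solver can do this efficiently.

Fix $T,K,\mu,L,\sigma$ and a transfer, and let each group contain $n$ features. A query returns the value and all derivatives of one cost at one point. Given smooth costs in $\mathcal F$ that have an equilibrium of norm at most one, the problem is to find $\mathbf w$ with $\|\Phi(\mathbf w)\|<\varepsilon$.

**Theorem 4.** *If $\nu>0$, MGD solves this problem with $O(\log(2/\varepsilon))$ queries for $0<\varepsilon\le1$, uniformly in $n$. If $\nu<0$, there is $\varepsilon>0$, independent of $n$, for which every randomized algorithm that succeeds with probability at least $1/2$ on each instance needs at least $2^{n-1}-1$ queries in the worst case.*

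*Proof.* The first claim follows from Theorem 3(a), with $\mathbf w^0=0$ and $\alpha=1/(\sigma+c)$, because $\Phi$ has a Lipschitz constant independent of $n$.

Let $\nu<0$, and regard $s^*$ as a function of $r$ with $c$ fixed. For $r_1<r_2$ we have $s^*(r_1)\le s^*(r_2)\le(r_2/r_1)s^*(r_1)$, so this function is continuous. Taking $\Lambda=I$ shows that it is below $\sigma+c$ for small arguments. Hence $s^*(r_0)=\sigma+c$ for some $r_0\in(0,r)$. Theorem 3(b) gives a singular $J$, with one feature per group, such that $\|H_j-cI\|\le r_0$ for all $j$.

Replace the $H_j$ by $cI$ one at a time. The final matrix $cI+\sigma(I-\mathcal P)$ is nonsingular. We may therefore assume that $J$ is singular and becomes nonsingular when a single block $H_i$ is replaced. Let $\mathbf x$ and $\mathbf y$ be unit right and left null vectors of $J$. Then $x_i\ne0$ and $y_i\ne0$, since otherwise one of them would remain a null vector after the replacement.

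With $n$ features per group, define a reference instance with Hessians $H_j\otimes I_n$. Add the linear term $\delta\langle g,w\rangle$ to $f_i$, where $g=y_i\otimes e_1$ and $\delta>0$. At every point,

$$\langle\mathbf y\otimes e_1,\Phi(\mathbf w)\rangle=\delta\|y_i\|^2=:\varepsilon.$$

So the reference instance has $\|\Phi\|\ge\varepsilon$ everywhere.

By a volume comparison, the unit ball of $\mathbb R^n$ contains $2^n$ points $\xi$ at mutual distance at least $1/2$. The closed balls with centers $o_\xi=x_i\otimes\xi$ and radius $R=\|x_i\|/5$ are disjoint. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Instance $\xi$ is obtained by subtracting from $f_i$ the function

$$\delta\,\chi\big(\|w-o_\xi\|^2/R^2\big)\,\langle g,w-o_\xi\rangle.$$

Its Hessian has norm at most $C_\chi\delta/R$, where $C_\chi=4\max_{[0,1]}|\chi''|+6\max_{[0,1]}|\chi'|$. With $\delta=(r-r_0)R/C_\chi$, all costs lie in $\mathcal F$, and $\varepsilon$ does not depend on $n$. The subtracted function has gradient $\delta g$ at $o_\xi$. Hence $\mathbf x\otimes\xi$ is an equilibrium of instance $\xi$, and its norm is at most one.

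Consider an algorithm that makes at most $Q$ queries. Fix its random seed and run it on the reference instance. Its query points and the $i$-th block of its output meet at most $Q+1$ of the balls. On every instance whose ball is missed, the run is identical and the output has $\|\Phi\|\ge\varepsilon$. The success probability for a uniformly random $\xi$ is therefore at most $(Q+1)2^{-n}$. ∎

## IV. Examples

### A. Two Tasks and Two Features

Let $f_i(w)=\frac12w^\top H_iw$ with

$$H_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad H_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.$$

Here $\mu=3-2\sqrt2$ and $L=3+2\sqrt2$, and (1) reduces to $\sigma<1$. Let both tasks receive feature 1 from task 1 and feature 2 from task 2. On the invariant subspace $w_1=(u,v)$, $w_2=(v,u)$, the matrix $J$ acts as

$$\begin{pmatrix}1&-2\\-2-\sigma&5+\sigma\end{pmatrix}.$$

Its determinant is $1-\sigma$. For $\sigma>1$ it has a negative eigenvalue, and MGD diverges along the corresponding eigenvector at every step size.

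Corollary 1 of [1] asserts convergence when $\sigma<L/(T-1)$ and $\alpha<2/((T+1)\sigma+L)$. The values $\sigma=2$ and $\alpha=0.1$ meet both conditions, so that statement is false. Its proof requires $\mu$ in place of $L$ in the first condition.

### B. Coordinate-Wise Robust Aggregation

Suppose that $T$ regular tasks also receive messages from faulty ones, and that $(\mathcal P^t\mathbf w^t)_i$ in (4) is replaced by a robust aggregate. If each coordinate of the aggregate lies between the smallest and largest regular values, it is a convex combination of them. The rule is then a time-varying transfer with $K=d$, and Theorem 1(a) applies under every attack. This covers the coordinate-wise trimmed mean when it trims at least the number of faulty neighbors from each side.

The threshold is exact for the coordinate-wise median on a complete graph with $T-1$ faulty tasks. If all faulty tasks report $w_{kk}$ in coordinate $k$, then $T$ of the $2T-1$ values equal $w_{kk}$. The median then reproduces the transfer in Theorem 1(b).

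## V. Conclusion

This paper determines the limits of feature-wise transfer between smooth, strongly convex tasks. Below the threshold (1), the weights may be asymmetric, learned or adversarial, and MGD remains stable. Above it, some transfers make MGD diverge and make the equilibrium intractable for every algorithm. Doubly stochastic weights restore convergence, but they allow negative transfer of order $T^{1/p^*+o(1)}$.

These are worst-case results over $\mathcal F$. They leave open the best rate $\rho$ under time-varying transfer, the threshold for step sizes above $1/(\sigma+L)$, and the query complexity at zero margin.
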